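# Sharp Limits of Sign Selection and Channel Scaling under Every Fixed Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit quantizers for large language models commonly scale the activation channels, flip their signs, and apply a Hadamard rotation. Narita and Sato (2026) show that, with random signs, the squared peak produced by equal persistent outlier channels is at most about $2\log d$ times the ideal, where $d$ is the width. They propose to search over sign patterns for a better one. We determine how much such a search can gain. For **every** orthogonal matrix, there is a set of at most $\log^6 d$ outlier channels on which all sign patterns and all normalized channel scalings lose a factor of at least $(2-o(1))\log d$. The random-sign bound is therefore optimal, including its constant. For every Hadamard matrix and $N\le d^{1-\alpha}$ randomly placed outliers, we find the value of the best sign pattern to first order. It is $N-O(1)$ for $N\le(1-\alpha)\log_2 d$, and $(2+o(1))\log(d/N)$ for $N\gg\log d$. At high resolution, the Hadamard lower bounds also hold for the error that remains after optimal weight compensation.

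## 1 Introduction

A per-token quantizer sets its step size from the largest activation coordinate. A few channels that are large on every token can therefore determine the precision of a whole layer. Channel scaling (Xiao et al., 2023) and randomized Hadamard rotation (Tseng et al., 2024; Ashkboos et al., 2024) reduce this peak cheaply. Learned rotations (Liu et al., 2025) require training.

Narita and Sato (2026) study the cheap family. They isolate an *orthogonal residual* that no choice of weights can remove, and bound it using a peak quantity $\mathcal J_{\rm co}$ for the persistent outliers. For $N$ outliers of equal level, their Theorem 2 bounds the ratio of $\mathcal J_{\rm co}$ to its ideal value by $N$ when no signs are used. For the best of $N_s$ random sign patterns, the bound is
$$2\Big(\log(2d)+\frac1{N_s}\log\frac1\delta\Big)\tag{1}$$
with probability $1-\delta$.

The term $2\log(2d)$ does not decrease with $N_s$. It comes from a union bound, so one could hope to reduce it with an exhaustive search, a better Hadamard matrix, a different rotation, or joint tuning of signs and scales. Indeed, Spencer's theorem removes the logarithm when $N=d$.

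We prove that, for sparse outliers, these changes cannot improve even the leading constant. The difficulty is that the rows of a general rotation have neither independence nor algebraic structure. Orthogonality gives only Chebyshev tail bounds, while there are exponentially many choices to exclude. We show that every choice is within a few sign flips of a bad one, and then that so few flips cannot repair a bad choice.

Our contributions are:

- A lower bound of $(2-o(1))\log d$ for every orthogonal matrix, with no assumption on its entries, against all signs and scalings (Theorem 1).
- A lower bound with the same sharp constant for typical outlier positions when the entries are of order $d^{-1/2}$ (Theorem 2).
- The first-order value of optimal sign selection for $1\le N\le d^{1-\alpha}$, which is the same for all Hadamard matrices (Theorem 3).
- A transfer of the Hadamard bounds to the orthogonal residual itself (Proposition 1).

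## 2 Related Work

**Rotations for quantization.** Bounds of the form (1) go back to Ailon and Chazelle (2006). Narita and Sato (2026) specialize them to persistent outliers and to sampled signs, and give no lower bounds. Ye et al. (2026) search over signs together with channel permutations. That larger family can escape our bounds (Section 4.5).

**Discrepancy and covering codes.** Choosing signs is a discrepancy problem for a $d\times N$ submatrix. Spencer (1985) gives the upper bound $O(\sqrt{N\log(2d/N)})$ for entries in $[-1,1]$. Reis and Song (2026) give $\sqrt{3N\operatorname{arsinh}(10d/N)}+4$. Our Lemma 6 uses a potential argument of their type, and of the type in Pesenti and Vladu (2023), to replace $3$ by $2+o(1)$ in our range.

For the Sylvester matrix, the rows restricted to random columns form a random linear code. In that case, and without scaling, the lower bound in Theorem 3 is essentially the covering theorem of Cohen (1983) and Blinovskii (1990), and we claim no novelty for it. See Bazzi (2018) and Doron et al. (2026) for later work. Cohen's argument doubles a code by adding a generator. This step is unavailable for Paley matrices, their Kronecker products, or general rotations.

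**Random polytopes and shattering.** Theorem 2 resembles inradius bounds for polytopes with independent vertices (Litvak et al., 2005; Guédon et al., 2019). Our vertices are dependent. Shattering theorems (Elton, 1983; Mendelson and Vershynin, 2003) tolerate dependence and produce subsets that are hard to balance, but they lose unspecified constant factors. We know of no earlier bound with the sharp constant for general Hadamard or orthogonal matrices.

## 3 Problem Setting

We first recall the setting of Narita and Sato, with an arbitrary rotation in place of the Hadamard matrix. We then normalize their outlier quantity.

### 3.1 The Quantizer and the Orthogonal Residual

A layer computes $XW^\top$, with $X\in\mathbb R^{T\times d}$. Let $P=\Lambda^{-1}DU^\top$, where $\Lambda=\operatorname{diag}(\lambda_k)$ is positive, $D$ is a diagonal sign matrix, and $U$ is orthogonal. Put $Z=XP$ and $V=WP^{-\top}$. Each row $z$ of $Z$ is rounded to the grid of step $\|z\|_\infty/q$, giving $\tilde z$. The orthogonal residual is the least mean squared output error attainable by unrestricted weights. Its population version is
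$$\mathcal R_q=\inf_{\widetilde V}\ \mathbb E\,\|\tilde z\widetilde V^\top-zV^\top\|_2^2 .$$

### 3.2 Outlier Sets and the Interference Factor

Suppose that a set $S$ of $N$ channels carries the level $L$ on every token. Then $\mathcal J_{\rm co}=TL^2\|UD\Lambda^{-1}\mathbf 1_S\|_\infty^2$. Define the *interference factor*
$$\kappa(S;\Lambda,D)=\frac{d\,\mathcal J_{\rm co}}{TNL^2}=\frac dN\,\|UD\Lambda^{-1}\mathbf 1_S\|_\infty^2 .$$
Its optimal values, without and with scaling, are
$$\kappa_U^{\rm sign}(S)=\min_D\kappa(S;I,D),\qquad \kappa_U^*(S)=\inf\Big\{\kappa(S;\Lambda,D):\ \sum_{k\in S}\lambda_k^2\le N\Big\}.$$
The constraint on $\Lambda$ accounts for the growth of the weights. If the columns of $W$ indexed by $S$ have unit norm, then $\|W\Lambda\|_2^2\ge N^{-1}\sum_{k\in S}\lambda_k^2$. By homogeneity, the outlier term in the residual bound of Narita and Sato then satisfies
$$\|W\Lambda\|_2^2\,\mathcal J_{\rm co}\ \ge\ \frac{TNL^2}{d}\,\kappa_U^*(S)\qquad\text{for all }\Lambda,D .$$

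Parseval's identity gives $1\le\kappa_U^*\le\kappa_U^{\rm sign}$, and a rotation fitted to $S$ attains $1$. Thus $\kappa_U^*$ measures the cost of fixing the rotation in advance.

Logarithms are natural unless marked. Asymptotic statements refer to $d\to\infty$ and are uniform in $U$ and $N$ within the stated ranges. "With high probability" means with probability $1-o(1)$.

## 4 Lower Bounds for Sign Selection and Scaling

We begin with arbitrary rotations, continue with typical outlier positions, and then return to the residual.

### 4.1 Every Rotation Has a Hard Outlier Set

**Theorem 1 (Universal lower bound).** For every $\delta>0$, all sufficiently large $d$, and every orthogonal $U\in\mathbb R^{d\times d}$, there is a set $S$ with $1\le|S|\le\log^6d$ and
$$\kappa_U^*(S)\ge(2-\delta)\log d .$$
Consequently, along the orders $d$ of Hadamard matrices,
$$\inf_U\ \max_{S\neq\emptyset}\ \kappa_U^*(S)=(2+o(1))\log d .$$

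Appendix B.3 contains the proof.

Both $D$ and $\Lambda$ may be chosen with full knowledge of $S$ and unlimited computation. Even so, no rotation has a better first-order guarantee than a Hadamard matrix with one random sign pattern.

### 4.2 Typical Outlier Positions Are Hard

Write $\operatorname{tail}_s(a)$ for the Euclidean norm of $a$ after its $\lfloor s\rfloor$ entries of largest magnitude are deleted.

**Theorem 2 (Random positions).** Fix $K\ge1$ and $\alpha,\delta\in(0,1)$. Let $U$ be orthogonal with entries of magnitude at most $K/\sqrt d$. Let $S$ be a uniformly random set of size $N$, where $K^6\log^2d\le N\le d^{1-\alpha}$. With high probability, every vector $a$ supported on $S$ satisfies
$$\sqrt d\,\|Ua\|_\infty\ \ge\ (1-\delta)\sqrt{2\log(d/N)}\ \operatorname{tail}_{\delta N}(a).\tag{2}$$
In particular, $\kappa_U^*(S)\ge2(1-\delta)^4\log(d/N)$.

This is also proved in Appendix B.3.

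Inequality (2) holds for all real coefficients at once, so it also covers unequal outlier levels. Some deletion is necessary, since a single channel has $\sqrt d\|Ua\|_\infty\le K\|a\|_2$.

### 4.3 The Value of Sign Selection for Hadamard Rotations

For $t\in[0,1]$, let
$$\mathcal I(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t).$$
Let $\rho$ be the inverse of $\mathcal I$, extended by $\rho(y)=1$ for $y\ge\log2$.

**Theorem 3 (All Hadamard matrices).** Fix $\alpha\in(0,1)$. Let $H$ be any normalized Hadamard matrix of order $d$, and let $S$ be a uniformly random set of size $1\le N\le d^{1-\alpha}$. With high probability,
$$\kappa_H^{\rm sign}(S)=(1+o(1))\,N\,\rho\Big(\frac{\log(d/N)}N\Big)^2 ,$$
and the following refinements hold.

**Few outliers.** If $N\le(1-\alpha)\log_2d$, then $N-8/\alpha\le\kappa_H^{\rm sign}(S)\le N$.

**Many outliers.** If $N\ge\log^2d$, then $\kappa_H^{\rm sign}(S)$ and $\kappa_H^*(S)$ both equal $(2+o(1))\log(d/N)$.

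Appendix B.4 contains the proof. The table compares leading terms.

| Number of outliers | Upper bound of Narita and Sato | Best sign pattern |
|---|---|---|
| $N\le(1-\alpha)\log_2d$ | $N$ | $N$ |
| $N=c\log_2d$, $c>1$ | $\min(N,2\log d)$ | $N\rho(c^{-1}\log2)^2$ |
| $\log d\ll N\le d^{o(1)}$ | $2\log d$ | $2\log d$ |
| $N=d^c$, $0<c<1$ | $2\log d$ | $2(1-c)\log d$ |

In the first row, every sign pattern comes within an additive constant of fully constructive interference.

For the Sylvester matrix there is an elementary exact version. If the positions are affinely independent over $\mathbb F_2$, every sign pattern agrees on $S$ with a row or its negative, so $\kappa_H^{\rm sign}=N$. Random positions have this property with probability at least $1-2^{N-1}/d$. For seven outliers at width $4096$, this exceeds $98\%$.

### 4.4 From $\mathcal J_{\rm co}$ to the Orthogonal Residual

The quantity $\mathcal J_{\rm co}$ was introduced as part of an upper bound. At high resolution it also bounds the error from below.

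**Proposition 1 (High-resolution residual).** Let tokens be distributed as $L\mathbf 1_S+\omega\xi$, where $\xi\sim\mathcal N(0,I_d)$ and $\omega>0$. Let $U=H$ be Hadamard and let $W$ be diagonal. For every fixed $\Lambda$ and $D$,
$$\lim_{q\to\infty}q^2\mathcal R_q=\frac{1-1/d}{12}\,\|W\Lambda\|_F^2\ \mathbb E\|z\|_\infty^2\ \ge\ \frac{1-1/d}{12\,T}\,\|W\Lambda\|_F^2\,\mathcal J_{\rm co}.$$
The gap in the inequality tends to zero as $\omega\to0$.

See Appendix B.5 for the proof.

Take $W=\operatorname{diag}(\mathbf 1_S)$ and a typical $S$ with $\log^2d\le N\le d^{o(1)}$. By Theorem 2, every choice of signs and scales has
$$\lim_{q\to\infty} q^2\mathcal R_q\ge(1-o(1))\frac{N^2L^2\log d}{6d}.$$
For small $\omega$, one random sign pattern with $\Lambda=I$ attains this value to first order.

### 4.5 Scope of the Bounds

The rotation must be fixed before the outlier set. For example, let $H$ be Sylvester and let $N$ be a power of four. Permuting the outliers onto a subspace and signing them by a bent function gives $\kappa=1$. Calibrated permutations and learned rotations can therefore achieve what signs and scales cannot.

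The theorems are asymptotic, and we have not optimized their slowly vanishing error terms. They allow lower-order gains, so they do not conflict with the perplexity improvements that Narita and Sato report. Proposition 1 is a limit for each fixed scaling and makes no claim at four bits.

## 5 Conclusion

We showed that the $2\log d$ term in the randomized Hadamard bound for persistent outliers is optimal over all fixed rotations, sign patterns, and channel scalings. For typical outlier positions, we determined the value of the best sign pattern and found that, to first order, it does not depend on the Hadamard matrix. A better worst-case guarantee from an orthogonal transformation requires adapting more than signs and scales to the data.

## Appendix A. A Sign-Flipping View of the Lower Bounds

This appendix fixes notation and gives the simplest form of the argument.

Put $\ell=\log d$ and $m=\log(d/N)$. We always have $N\le d^{1-\alpha}$, so $\alpha\ell\le m\le\ell$. Let $h_k=\sqrt d\,Ue_k$. Sample $g_1,\dots,g_N$ from these columns without replacement, and write $G=[g_1\cdots g_N]$. Then $\kappa=\|Ga\|_\infty^2/N$, where $a_i=\pm1/\lambda_i$ records the sign and scale of the $i$-th sampled channel.

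The columns may be exposed in any fixed order. We use three facts.

**(F1)** Suppose that $w$ and $t>0$ are determined by at most $d/2$ exposed columns. Then an unexposed column $g$ satisfies
$$\Pr(|\langle w,g\rangle|\ge t)\le2\|w\|_2^2/t^2$$
conditionally on those columns. This follows from $\sum_k\langle w,h_k\rangle^2=d\|w\|_2^2$.

**(F2)** $\|Ga\|_\infty\ge\|Ga\|_2/\sqrt d=\|a\|_2$.

**(F3)** If each of $N$ successive events has probability at most $p$ given the past, then at least $k$ of them occur with probability at most $\binom Nkp^k$.

The idea is to start with independent random entries and replace them by the true columns one at a time, as in Lindeberg's method. We track the expected number of large rows. If a column would reduce this number too much, we flip its sign. Each flip has polynomially small probability, so many flips are unlikely enough for a union bound over all sign patterns.

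**Lemma 1.** Let $U$ be Hadamard and $N\le d/2$. Let $p=\Pr(\xi_1+\dots+\xi_N\ge\theta)>0$, where the $\xi_i$ are independent uniform signs. For every integer $k\ge1$, with probability at least $1-2^N(16N^3/(pd))^k$,
$$\min_{\varepsilon\in\{\pm1\}^N}\|G\varepsilon\|_\infty\ge\theta-2(k-1).$$

*Proof.* Fix $\varepsilon$. We choose signs $\varepsilon'_1,\varepsilon'_2,\dots$ while exposing the columns. After $i$ steps, set
$$u_j=\Pr_\xi\Big(\sum_{t\le i}\varepsilon'_tg_t(j)+\sum_{t>i}\xi_t\ge\theta\Big),\qquad\Phi=\sum_{j=1}^du_j .$$
Initially $\Phi=pd$.

Before step $i$, each $u_j$ is the average of its two possible next values. The step therefore changes $u_j$ by $\varepsilon'_ig_i(j)w_j$, where $w_j$ is already determined and $|w_j|\le u_j\le1$. In particular, $\|w\|_2^2\le\Phi$.

Take $\varepsilon'_i=-\varepsilon_i$ if $\varepsilon_i\langle w,g_i\rangle<-\Phi/(2N)$, and $\varepsilon'_i=\varepsilon_i$ otherwise. Each step retains at least a fraction $1-1/(2N)$ of $\Phi$, so $\Phi\ge pd/2$ throughout. By (F1), a flip has conditional probability at most $8N^2/\Phi\le16N^2/(pd)$.

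By (F3) and a union bound, with the stated probability every $\varepsilon$ undergoes at most $k-1$ flips. At the end $\Phi>0$, so some coordinate of $G\varepsilon'$ is at least $\theta$. Undoing a flip changes that coordinate by at most $2$. ∎

For the general results we need a version for real entries (Appendix B.1) and a better bound on the effect of the flips (Appendix B.2).

## Appendix B. Proofs for Section 4

In B.1–B.3, fix $\alpha\in(0,1)$ and $\delta\in(0,1/5)$. Implicit constants may depend on them. We work under the conditions
$$\max_k\|h_k\|_\infty\le K,\qquad1\le K^2\le2\ell,\qquad K^6\ell^2\le N\le d^{1-\alpha}.\tag{3}$$
Here $K$ may grow with $d$. Define
$$r=Ne^{\delta m},\qquad\mathcal M=\{\mu\in\mathbb R^d:\|\mu\|_1\le1,\ \|\mu\|_2^2\le1/r\}.$$
The convex set $\mathcal M$ contains every signed average of at least $r$ distinct coordinate vectors.

### B.1 Every Spread Vector Is Close to One with Many Large Rows

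For $\gamma>0$ and $\theta\in\mathbb R$, put
$$f(s)=\frac1{1+e^{-\gamma(s-\theta)}},\qquad F_v(s)=\mathbb Ef(s+\sqrt v\,\xi),\quad\xi\sim\mathcal N(0,1).$$
Primes on $F$ denote derivatives in $s$.

**Lemma 2.** We have $0<F_v\le1$, $|F_v'|\le\gamma F_v$, and $F_v(s)\le e^{\gamma(s-\theta)+\gamma^2v/2}$. If $x^2\le v$ and $\gamma|x|\le1$, then
$$F_{v-x^2}(s+x)\ge(1-5\gamma^3|x|^3)F_v(s)+xF_v'(s).$$

*Proof.* With $p=f(1-f)\in[0,1/4]$, the first four derivatives of $f$ are
$$\gamma p,\qquad\gamma^2p(1-2f),\qquad\gamma^3p(1-6p),\qquad\gamma^4p(1-2f)(1-12p).$$
Hence $|f^{(k)}|\le\gamma^kf$ for $k\le3$, and $|f^{(4)}|\le2\gamma^4f$. These bounds pass to $F_v$ by averaging. The exponential bound follows from $f(s)\le e^{\gamma(s-\theta)}$.

Let $\phi(t)=F_{v-t^2}(s+t)$ for $|t|\le|x|$. The heat equation $\partial_vF=F''/2$ gives
$$\phi'=F'-tF'',\qquad\phi''=-2tF'''+t^2F''''.$$
Thus $|\phi'|\le2\gamma\phi$, so $\phi(t)\le e^2\phi(0)$ and $|\phi''(t)|\le4e^2\gamma^3|t|\phi(0)$. Integrate twice and use $4e^2/6<5$. ∎

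**Lemma 3.** Assume (3). With high probability, the following holds for all $a\in\mathbb R^N$ and $B\subseteq[N]$. Let $b$ be $a$ with its entries in $B$ set to zero, and suppose that
$$\|b\|_2^2=N,\qquad\|b\|_\infty\le\ell^{2/7},\qquad\|a\|_2^2\le2\ell N.\tag{4}$$
Then there are $a'\in\mathbb R^N$ and $\mu\in\mathcal M$ with
$$\|a-a'\|_2\le\ell^{-1/5}\sqrt N,\qquad\langle\mu,Ga'\rangle\ge(1-4\delta)\sqrt{2mN}.$$

*Proof.* Set
$$\theta=\sqrt{2(1-3\delta)mN},\quad\gamma=\delta^{-1}\sqrt{2m/N},\quad\zeta=\delta^2/3,\quad n_0=\lceil K^4\ell^{1.1}\rceil .$$

**A finite family of procedures.** A *description* is a triple $(\tilde a,B,Q)$. Here $\tilde a\in\ell^{-1}\mathbb Z^N$ has $\|\tilde a\|_2^2\le2\ell N$, $B$ is a subset of $[N]$, and $Q$ is a multiset of $n_0\le N$ elements of $[N]$. The number of descriptions is at most
$$(C\ell^{3/2})^N\,2^N\,4^N=e^{O(N\log\ell)}.$$

For each description, run the following procedure. Let $\tilde b$ be $\tilde a$ with its entries in $B$ set to zero. Expose the columns indexed by the set $B\cup Q$, and put $a'_i=\tilde a_i$ there. For each row $j$, let $\sigma_j$ be the sign of $\sum_{i\in B\cup Q}\tilde a_ig_i(j)$, taking $+1$ at zero. Initialize
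$$s_j=0,\qquad v_j=\zeta N+\frac{\|\tilde b\|_2^2}{n_0}\sum_{i\in Q}g_i(j)^2,$$
where the last sum counts multiplicity.

Expose the remaining columns in increasing order. Before exposing $g_i$, compute
$$\Phi=\sum_jF_{v_j}(s_j),\qquad w_j=\sigma_jF'_{v_j}(s_j).$$
If $\Phi\ge r$ and $\tilde a_i\langle w,g_i\rangle<-\gamma|\tilde a_i|\Phi/\sqrt N$, *flip* by taking $a'_i=-\tilde a_i$. Otherwise take $a'_i=\tilde a_i$. With $x_j=\sigma_ja'_ig_i(j)$, update
$$s_j\leftarrow s_j+x_j,\qquad v_j\leftarrow\max(v_j-x_j^2,0).$$

**All procedures make few flips.** Lemma 2 gives $\|w\|_2^2\le\gamma^2\Phi$. By (F1), a flip has conditional probability at most $2N/r\le2e^{-\alpha\delta\ell}$. By (F3), a given procedure makes more than $N(\log\ell)^2/\ell$ flips with probability $e^{-\Omega(N(\log\ell)^2)}$. With high probability, this happens for no description. Fix such a $G$. The rest of the proof is deterministic.

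**Choosing the description.** Given $a$ and $B$ satisfying (4), round $a$ toward zero to obtain $\tilde a\in\ell^{-1}\mathbb Z^N$. Then $(1-o(1))N\le\|\tilde b\|_2^2\le N$. Define the row energies $y_j=\sum_i\tilde b_i^2g_i(j)^2$.

We find $Q$ by Maurey's sampling argument. Draw its elements independently with probabilities $\tilde b_i^2/\|\tilde b\|_2^2$. By Hoeffding's inequality, the initial value of $v_j-\zeta N$ differs from $y_j$ by more than $\zeta N$ with probability at most $2e^{-2\zeta^2n_0/K^4}<1/d$. Some $Q$ therefore gives initial values with
$$y_j\le v_j\le y_j+2\zeta N\quad\text{for all }j.$$

Use this description. Every step has $x_j^2\le v_j$, because the total amount subtracted from $v_j$ is at most $y_j$. By (3), the final values satisfy
$$v_j\le2\zeta N+n_0K^2\ell^{4/7}\le3\zeta N.\tag{5}$$
Flips occur only outside $B$, so for large $d$,
$$\|a-a'\|_2\le\sqrt N/\ell+2\ell^{2/7}\sqrt{N(\log\ell)^2/\ell}\le\ell^{-1/5}\sqrt N .$$

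**The potential starts large.** The $y_j$ have average $\|\tilde b\|_2^2\ge(1-\delta/2)N$ and are at most $K^2N$. At least a fraction $\delta/(2K^2)=e^{-o(m)}$ of the rows therefore have $y_j\ge(1-\delta)N$. For each of these rows,
$$F_{v_j}(0)\ge\tfrac12\Pr\big(\sqrt{(1-\delta)N}\,\xi\ge\theta\big)\ge e^{-(1-2\delta)m-o(m)}.$$
Since $d=Ne^m$, initially $\Phi\ge re^{\delta m-o(m)}$.

**The potential stays large.** By (3), $\gamma K^3\ell^{2/7}=O(\ell^{-3/14})$. In particular, $\gamma|x_j|\le1$. While $\Phi\ge r$, Lemma 2 and the flipping rule show that step $i$ multiplies $\Phi$ by at least $1-\epsilon_i$, where
$$\epsilon_i=5\gamma^3K^3|\tilde b_i|^3+\gamma|\tilde b_i|/\sqrt N=o(1).$$
These losses sum to at most
$$5(\gamma^2N)(\gamma K^3\ell^{2/7})+\gamma\sqrt N=o(m).$$
By induction, $\Phi\ge re^{\delta m-o(m)}\ge2r$ throughout.

**Many rows end large.** Let $R$ be the set of rows whose final value satisfies $s_j\ge\theta-\delta\sqrt{2mN}$. By (5) and Lemma 2, every other row has
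$$F_{v_j}(s_j)\le e^{-2m+m}=N/d.$$
Hence $|R|\ge2r-N\ge r$. Put $\mu_j=\sigma_j/|R|$ on $R$, and $\mu_j=0$ elsewhere. Then $\mu\in\mathcal M$. The choice of $\sigma_j$ gives $\sigma_j(Ga')_j\ge s_j$, so
$$\langle\mu,Ga'\rangle\ge\theta-\delta\sqrt{2mN}\ge(1-4\delta)\sqrt{2mN}.\qquad∎$$

### B.2 A Small Perturbation Cannot Move Many Rows

Under each of two hypotheses, we prove that with high probability
$$\sup_{\mu\in\mathcal M}\|G^\top\mu\|_2^2\le\ell^{1.1}.\tag{6}$$
This is an analogue of the inequality of Chang (2002). Chaining bounds such as those of Rudelson and Vershynin (2008) have the same form but lose more logarithms than we can afford.

Let $\tau_l=K2^{-l}$ for $0\le l\le l_*$, where $l_*$ is the first index with $\tau_{l_*}\le N^{-1/2}$. Define
$$I_l(\mu)=\{i\le N:|\langle\mu,g_i\rangle|\ge\tau_l\}.$$
Since $|\langle\mu,g_i\rangle|\le K$ on $\mathcal M$,
$$\|G^\top\mu\|_2^2\le1+4\sum_{l\le l_*}\tau_l^2|I_l(\mu)|.\tag{7}$$

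**Lemma 4.** Assume (3) with $K$ fixed. With high probability, the supremum in (6) is $O(K^2\ell)$.

*Proof.* We use sample compression (Littlestone and Warmuth, 1986) with a $p$-norm potential (Grove et al., 2001).

Let $p=1+1/\ell$, so that $\|x\|_1\le e\|x\|_p$ on $\mathbb R^d$. Ball, Carlen and Lieb (1994) prove that, for $1<p\le2$,
$$\tfrac12\big(\|x+y\|_p^2+\|x-y\|_p^2\big)\ge\|x\|_p^2+(p-1)\|y\|_p^2.$$
Suppose that $\nu$ minimizes the $p$-norm on a convex set containing $\nu'$. Taking $x=(\nu+\nu')/2$ and $y=(\nu'-\nu)/2$ gives
$$\|\nu'\|_p^2-\|\nu\|_p^2\ge\frac{\|\nu'-\nu\|_1^2}{2e^2\ell}.\tag{8}$$

**Compression.** Fix $\mu\in\mathcal M$. Maintain a list of linear constraints, initially empty. Let $\nu$ be the unique point of least $p$-norm in $\mathcal M$ that satisfies them. Run phases $l=0,\dots,l_*$. In phase $l$, while some $i\in I_l(\mu)$ has $|\langle\nu,g_i\rangle|<\tau_l/2$, append the constraint
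$$\operatorname{sign}(\langle\mu,g_i\rangle)\,\langle\,\cdot\,,g_i\rangle\ge\tau_l$$
and recompute $\nu$. The vector $\mu$ is always feasible.

Each addition moves $\nu$ by at least $\tau_l/(2K)$ in the $1$-norm. By (8), it raises $\|\nu\|_p^2\in[0,1]$ by at least $\tau_l^2/(8e^2K^2\ell)$. Let $c_l$ be the length of the list after phase $l$, with $c_{-1}=0$. Since $\tau_l^2$ decreases geometrically,
$$\sum_lc_l\tau_l^2\le\tfrac43\sum_l(c_l-c_{l-1})\tau_l^2=O(K^2\ell).\tag{9}$$
After phase $l$, we have $|\langle\nu,g_i\rangle|\ge\tau_l/2$ for all $i\in I_l(\mu)$.

**Union bound.** A constraint is specified by an index, a sign and a level. There are at most $(2N(l_*+1))^c\le d^c$ lists of length $c$. Fix a list and a level $l$, and expose the columns named in the list. They determine $\nu$, which we take to be $0$ if the list is infeasible. By (F1), each further column has $|\langle\nu,g_i\rangle|\ge\tau_l/2$ with conditional probability at most $8/(r\tau_l^2)$.

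Put $\eta=\alpha\delta$, so that $r\ge Nd^\eta$, and let
$$n=\big\lceil4(c+1)/\eta+8e\,d^{-\eta/2}\tau_l^{-2}\big\rceil .$$
By (F3), the probability that at least $n$ further columns satisfy this inequality is at most
$$\Big(\frac{8eN}{nr\tau_l^2}\Big)^n\le d^{-\eta n/2}\le d^{-2c-2}.$$
The sum over all lists and levels is $o(1)$. With high probability, therefore,
$$|I_l(\mu)|\le c_l+4(c_l+1)/\eta+8e\,d^{-\eta/2}\tau_l^{-2}$$
for all $\mu\in\mathcal M$ and all $l$. Substitute into (7), and use (9) and $l_*=O(\ell)$. ∎

When $K^2$ is of order $\ell$, a bound of $K^2\ell$ is too weak. We use a dichotomy instead. Call a nonempty set $S\subseteq[d]$ an *obstruction* if
$$\Big\|\sum_{k\in S}a_kh_k\Big\|_\infty\ge\sqrt{2\ell/|S|}\ \|a\|_1\quad\text{for all }a\in\mathbb R^S.$$

**Lemma 5.** Suppose that $U$ has no obstruction of size at most $\ell^6$. Then (3) holds with $K=\sqrt{2\ell}$ and $N=\lfloor\ell^6/2\rfloor$, and (6) holds with high probability.

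*Proof.* No singleton is an obstruction, so $\|h_k\|_\infty<\sqrt{2\ell}$ for every $k$. The remaining conditions in (3) hold for large $d$.

**Covering numbers.** A set $Y\subseteq\mathbb R^n$ *$t$-shatters* a coordinate set $J$ if there are levels $(o_k)_{k\in J}$ with the following property: for every $\varepsilon\in\{\pm1\}^J$, some $y\in Y$ has $\varepsilon_k(y_k-o_k)\ge t$ on $J$.

We use the following form of the covering bound of Alon et al. (1997, Lemma 3.5). There are absolute constants $c\in(0,1)$ and $C$ such that, if $Y\subseteq[-K,K]^n$, $0<\tau\le K$, and $Y$ does not $c\tau$-shatter any set of more than $v\ge1$ coordinates, then $Y$ can be partitioned into at most $\exp(Cv\log^2(2nK/\tau))$ parts of diameter at most $\tau/4$ in the maximum norm.

Take any $2N$ channels, and let $Y$ consist of the vectors $(\langle\mu,h_k\rangle)_k$ on these channels, for $\mu\in\mathcal M$. Suppose that $Y$ $t$-shatters a nonempty set $J$, with witnesses $\mu_\varepsilon$. The vector $\nu=(\mu_\varepsilon-\mu_{-\varepsilon})/2$ has $\|\nu\|_1\le1$ and $\varepsilon_k\langle\nu,h_k\rangle\ge t$ on $J$. Choosing $\varepsilon$ to match the signs of $a$ gives $\|\sum_{k\in J}a_kh_k\|_\infty\ge t\|a\|_1$.

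Since $|J|\le2N\le\ell^6$, the set $J$ is not an obstruction. Hence $|J|<2\ell/t^2$. For $\tau=\tau_l$, the covering bound now gives a partition of $Y$ into $\exp(O(\ell(\log\ell)^2/\tau^2))$ parts.

**Double sampling.** We apply the symmetrization argument of Vapnik and Chervonenkis. Fix $l$, and put $\tau=\tau_l$ and $n=\lceil\ell(\log\ell)^3/\tau^2\rceil$. Let $\mathcal E$ be the event that some $\mu\in\mathcal M$ has $|I_l(\mu)|\ge n$.

Continue the sample with $g_{N+1},\dots,g_{2N}$. Let $\mathcal E'$ be the event that some such $\mu$ also has $|\langle\mu,g_i\rangle|\le\tau/4$ for all $i>N$. On $\mathcal E$, choose a witness using only the first $N$ columns. By (F1), it fails the additional condition with probability at most $32N/(r\tau^2)\le128Ne^{-\delta m}=o(1)$. Thus $\Pr(\mathcal E)\le2\Pr(\mathcal E')$.

Condition on the unordered pairs $\{g_i,g_{N+i}\}$. Their orientations are independent and uniform. Fix the partition of $Y$, choose a representative $y$ in each part, and let $J_y$ be the set of channels on which $|y_k|>\tau/2$.

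If a witness to $\mathcal E'$ belongs to the part of $y$, then $|J_y|\ge n$ and $J_y$ lies entirely in the first half of the sample. For a given $y$, this has probability at most $2^{-n}$. Therefore
$$\Pr(\mathcal E)\le2^{1-n}\exp\big(O(\ell(\log\ell)^2/\tau^2)\big)\le2^{-n/2}\le2^{-(\log\ell)^3/4}.$$
There are $O(\log\ell)$ levels, so with high probability none of these events occurs. Then (7) gives $\|G^\top\mu\|_2^2=O(\ell(\log\ell)^4)$ throughout $\mathcal M$. ∎

### B.3 Proofs of Theorems 1 and 2

We first show that (6) and the conclusion of Lemma 3 imply
$$\|Ga\|_\infty\ge(1-5\delta)\sqrt{2m}\ \operatorname{tail}_{\delta N}(a)\quad\text{for all }a\in\mathbb R^N.\tag{10}$$

Let $n=\lfloor\delta N/2\rfloor$ and $t=\operatorname{tail}_{2n}(a)\ge\operatorname{tail}_{\delta N}(a)$. We may assume $t>0$. If $\|a\|_2^2>2\ell t^2$, then (F2) gives (10). Assume otherwise, and let $a_*$ be the $2n$-th largest magnitude of an entry of $a$. We choose $B$, and hence $b$, as follows.

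- If $a_*^2\le\sqrt\ell\,t^2/N$, let $B$ index the $2n$ largest entries. Then $\|b\|_\infty^2\le\sqrt\ell\,\|b\|_2^2/N$.
- Otherwise, let $B$ index the $n$ largest entries. Then $\|b\|_2^2\ge na_*^2>n\sqrt\ell\,t^2/N$, so
$$\|b\|_\infty^2\le\frac{\|a\|_2^2}n\le\frac{2\ell t^2}n\le2\sqrt\ell\,\Big(\frac Nn\Big)^2\frac{\|b\|_2^2}N .$$

In both cases $\|b\|_2\ge t$. Rescale $a$ so that $\|b\|_2^2=N$. Then $\|b\|_\infty=O(\ell^{1/4})$ and $\|a\|_2^2\le2\ell N$, so (4) holds for large $d$. With $a'$ and $\mu$ from Lemma 3,
$$\|Ga\|_\infty\ge\langle\mu,Ga'\rangle-\|G^\top\mu\|_2\|a-a'\|_2\ge(1-4\delta)\sqrt{2mN}-\ell^{0.35}\sqrt N .$$
Since $m\ge\alpha\ell$ and $t\le\sqrt N$, this proves (10).

Next let $a_i=\pm1/\lambda_i$ with $\sum_i\lambda_i^2\le N$. If $J$ indexes the entries retained in the tail, then Cauchy–Schwarz gives
$$\operatorname{tail}_{\delta N}(a)^2=\sum_{i\in J}\lambda_i^{-2}\ge\frac{|J|^2}{\sum_{i\in J}\lambda_i^2}\ge(1-\delta)^2N.\tag{11}$$

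**Theorem 2.** Conditions (3) hold for large $d$. Lemmas 3 and 4, applied with $\delta/5$ in place of $\delta$, give (2) through (10). The bound on $\kappa_U^*$ follows from (11), which is valid for every $\delta\in(0,1)$. ∎

**Theorem 1.** Suppose first that $U$ has an obstruction $S$ of size $N\le\ell^6$. If $\sum_{k\in S}\lambda_k^2\le N$, then $\sum_{k\in S}\lambda_k\le N$, and hence $\sum_{k\in S}1/\lambda_k\ge N$. The definition of an obstruction gives $\kappa_U^*(S)\ge2\ell$.

Otherwise, apply Lemmas 3 and 5 with $\alpha=1/2$. By (10) and (11), some set of size $\lfloor\ell^6/2\rfloor$ has
$$\kappa_U^*(S)\ge2(1-5\delta)^2(1-\delta)^2m .$$
Here $m=(1-o(1))\ell$ and $\delta$ can be arbitrarily small, which proves the lower bound. For a Hadamard matrix, (1) gives $\kappa_H^{\rm sign}(S)\le2\log(4d)$ for every $S$. This is the matching upper bound. ∎

### B.4 Proof of Theorem 3

We need one more upper bound.

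**Lemma 6.** If $\ell^2\le N\le d^{1-\alpha}$, then every $M\in[-1,1]^{d\times N}$ has a sign vector $\varepsilon$ with $\|M\varepsilon\|_\infty\le(1+o(1))\sqrt{2Nm}$.

*Proof.* Let $c_1,\dots,c_{2d}$ be the rows of $M$ and their negatives. Fix $\eta\in(0,1)$, and put
$$\theta=\sqrt{2(1+\eta)N\log(2d\ell/N)},\qquad\beta=\frac\theta{(1+\eta)N},$$
$$\Psi(x)=\sum_j\psi_j(x),\qquad\psi_j(x)=\exp\Big(\beta\langle c_j,x\rangle+\tfrac{1+\eta}2\beta^2(N-\|x\|_2^2)\Big).$$
Consider the points $x\in[-1,1]^N$ with $\Psi(x)\le\Psi(0)$ and $\langle c_j,x\rangle\le\theta$ for all $j$. They form a compact set containing $0$. Choose $x$ in this set with maximal Euclidean norm. At most $\Psi(0)e^{-\beta\theta}=N/\ell$ row constraints are tight at $x$.

Let $n$ be the number of coordinates with $|x_i|<1$. Consider the vectors supported on these coordinates and orthogonal to $x$, to $\nabla\Psi(x)$, and to the tight rows. They form a subspace of dimension $n'\ge n-N/\ell-2$. Along a unit vector $u$ in this subspace, the first derivative of $\Psi$ vanishes, and the second derivative is
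$$\beta^2\sum_j\psi_j(x)\big(\langle c_j,u\rangle^2-(1+\eta)\big).$$

Suppose that $(1+\eta)n'>n$. Over an orthonormal basis of the subspace, $\langle c_j,u\rangle^2$ has average at most $n/n'<1+\eta$. Some basis vector thus has a negative second derivative. A small move along it stays feasible and increases the norm, which is a contradiction. Hence $n\le(1+1/\eta)(N/\ell+2)$.

Round these $n$ coordinates to signs, independently and without bias. By Hoeffding's inequality, some outcome increases every $\langle c_j,x\rangle$ by at most $\sqrt{2n\log(4d)}=O_\eta(\sqrt N)$. Finally, $\theta=(1+o(1))\sqrt{2(1+\eta)Nm}$, and $\eta$ is arbitrary. ∎

We now prove the theorem. The function $\rho$ is nondecreasing and concave, with $\rho(0)=0$. Multiplying its argument by $1+o(1)$ therefore multiplies its value by $1+o(1)$. Also, $\rho(y)\sim\sqrt{2y}$ as $y\to0$. The bound $\kappa_H^{\rm sign}\le N$ is immediate.

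**Few outliers.** For $N\le(1-\alpha)\log_2d$, apply Lemma 1 with $\theta=N$ and $k=\lceil2/\alpha\rceil$. Then $pd\ge d^\alpha$, and the failure probability is at most $d(16N^3d^{-\alpha})^k=o(1)$. Every $\varepsilon$ has $\|G\varepsilon\|_\infty\ge N-4/\alpha$, which gives $\kappa_H^{\rm sign}\ge N-8/\alpha$.

**The range $N\le\ell/3$.** Take $\theta=N$ and $k=1$. The failure probability is $16N^34^N/d=o(1)$. Thus $\kappa_H^{\rm sign}=N$. This agrees with the formula, because $\rho(m/N)=1$ here.

**The range $\ell/3\le N\le\ell^2$.** Here $m\sim\ell$. Chernoff's bound and a union bound over the rows give a sign vector with $\|G\varepsilon\|_\infty\le N\rho(\log(4d)/N)$.

For the lower bound, fix $\eta\in(0,1)$. Let $\theta$ be the largest integer with the parity of $N$ that is at most $N\rho((1-\eta)\ell/N)$. The standard entropy bound for a binomial coefficient gives
$$p\ge\frac{e^{-N\mathcal I(\theta/N)}}{N+1}\ge\frac{d^{\eta-1}}{N+1}.$$
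Take $k=\lceil2N/(\eta\ell)\rceil$. For large $d$, the failure probability in Lemma 1 is at most $2^Nd^{-\eta k/2}\le(2/e)^N$. Outside this event,
$$\min_\varepsilon\|G\varepsilon\|_\infty\ge(1-\eta)N\rho(\ell/N)-2-\frac{4N}{\eta\ell}.$$
The subtracted terms are $O_\eta(N/\ell)$, whereas $N\rho(\ell/N)\ge N\rho(1/\ell)=\Omega(N/\sqrt\ell)$. Since $\eta$ is arbitrary, the bounds match.

**Many outliers.** For $N\ge\ell^2$, Theorem 2 with $K=1$ and Lemma 6 give
$$(2-o(1))m\le\kappa_H^*\le\kappa_H^{\rm sign}\le(2+o(1))m .$$
In this range, $N\rho(m/N)^2\sim2m$. ∎

### B.5 Proof of Proposition 1

The Gaussian vector $z$ has a positive definite covariance. We can therefore write $z=z'+s\xi'$, where $s>0$ and $\xi'$ is a standard Gaussian vector independent of $z'$. Let $j_*$ be the almost surely unique index that maximizes $|z_j|$. This coordinate is quantized exactly.

Condition on $z'$, $j_*$, $z_{j_*}$ and $\tilde z$. The conditioning restricts each other coordinate to an interval. These coordinates are thus independent, and each is a Gaussian of variance $s^2$ restricted to its quantization cell.

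Almost surely, for all large $q$, each of these cells has length $\|z\|_\infty/q$ and midpoint $\tilde z_j$. The ratio of the largest to the smallest density on the cell tends to $1$. For $j\ne j_*$, it follows that the conditional mean of $q(z_j-\tilde z_j)$ tends to $0$, and its conditional variance tends to $\|z\|_\infty^2/12$.

Every predictor $\tilde z\widetilde V^\top$ is determined by the conditioning. Consequently,
$$\mathcal R_q\ge\mathbb E\sum_{j\ne j_*}\operatorname{Var}(z_j\mid z',j_*,z_{j_*},\tilde z)\,\|V_{:,j}\|_2^2 .$$
The error of the choice $\widetilde V=V$ equals this expression plus the mean squared conditional bias. Since $q|z_j-\tilde z_j|\le\|z\|_\infty/2$, dominated convergence applies to both bounds and gives
$$\lim_{q\to\infty}q^2\mathcal R_q=\frac1{12}\,\mathbb E\Big[\|z\|_\infty^2\sum_{j\ne j_*}\|V_{:,j}\|_2^2\Big].$$

For diagonal $W$, every column of $V=W\Lambda DH^\top$ has squared norm $\|W\Lambda\|_F^2/d$. This proves the identity. Jensen's inequality gives $\mathbb E\|z\|_\infty^2\ge\|\mathbb Ez\|_\infty^2=\mathcal J_{\rm co}/T$, and the difference tends to zero as $\omega\to0$. ∎
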